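\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\bm X}
\newcommand{\U}{\bm{\mathcal U}}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\p}{\bm p}
\newcommand{\q}{\bm q}
\newcommand{\vv}{\bm v}
\newcommand{\vnu}{\bm\nu}
\newcommand{\vpi}{\bm\pi}
\newcommand{\val}{\bm\alpha}
\newcommand{\one}{\bm 1}
\newcommand{\pk}[1]{\mathbf P\{#1\}}
\newcommand{\E}{\mathbf E}
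\newcommand{\proofof}[2]{\bigskip\noindent\textsc{Proof of #1}~\ref{#2}. }
\newcommand{\QED}{\hfill$\Box$}

\title{Sharp Bounds for the Location of High Dirichlet Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X=A^\top R\U$, where $\U$ is a symmetrised Dirichlet direction and $R$ is an independent unbounded radius in the Gumbel max-domain of attraction. Under a rank condition, the index of the smallest component of $\X$, given that all components are large, has a limit law $\vpi$. For elliptical vectors $\vpi$ equals the vector $\p$ of quadratic-programming weights. We determine how far apart $\vpi$ and $\p$ can be. If $r\ge1$ Dirichlet parameters exceed $1/2$ and the others equal $1/2$, then $\pi_i<\Lambda^rp_i$ at every active index, where $\Lambda=4.5911\ldots$, whatever the dimension, the matrix and the size of the parameters. When the dimension is free and coordinates may be grouped, every pair of positive probability vectors obeying these inequalities occurs. In the same sense, one parameter below $1/2$ suffices to produce every such pair, with no inequality at all. Finally, for any fixed shape matrix with at least three active indices, a suitable square root and suitable parameters produce any prescribed positive law on the active set.
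\end{abstract}

\section{Introduction}
Let $\X=(X_1,\ldots,X_k)^\top$ be a random vector, let $\underline X$ be its smallest component and let $T$ be the index of that component. On the joint tail event $\{\underline X>u\}$, the index $T$ tells us which component comes closest to missing the threshold. We are interested in the limits
\[
 \pi_i=\lim_{u\to\infty}\pk{T=i\mid\underline X>u},\qquad 1\le i\le k.
\]

For a centred Gaussian vector with non-singular covariance matrix $\Sigma$ one has $\vpi=\p$, where $\p$ solves the quadratic programme
\begin{equation}\label{eq:qp}
 \text{minimise }\p^\top\Sigma\p\quad\text{subject to }\p\ge\bm0,\ \one^\top\p=1.
\end{equation}
The analogous statement for smooth Gaussian processes is due to Chakrabarty and Samorodnitsky \cite{CS}. Hashorva and Novikov \cite{HN} extended it to continuous Gaussian processes with positive minimal energy and a unique optimal measure.

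Hashorva \cite{H} treats the scale mixtures $\X=A^\top R\U$ in which $\U$ has the symmetrised Dirichlet law of Fang and Fang \cite{FF} with parameter $\val\in(0,\infty)^k$, and $R$ is in the Gumbel max-domain of attraction. The role of $\Sigma$ is then played by the shape matrix $A^\top A$, and $\val=\one/2$ is the elliptical case. Under a rank condition, Corollary~4.2 of \cite{H} expresses $\vpi$ as a ratio of integrals and shows that it lives on the active set $I=\{i:p_i>0\}$. Remark~4.3 there points out that $\vpi$ may differ from $\p$. As far as we know, the possible size of the difference has not been studied.

We ask how much of the identity $\vpi=\p$ can be retained under the assumptions of \cite{H}. The main result concerns bounded angular densities, that is, $\val\ge\one/2$. If at most $r$ parameters exceed $1/2$, where $r\ge1$, then
\begin{equation}\label{eq:intro}
 \pi_i<\Lambda^rp_i,\qquad i\in I,\qquad\Lambda=4.5911\ldots .
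\end{equation}
The constant does not depend on $k$, on $A$, or on how large those $r$ parameters are. Moreover, \eqref{eq:intro} is the only restriction: once the dimension is free and coordinates may be grouped, every pair of positive probability vectors satisfying it is attained exactly. In particular, $\Lambda^r$ is optimal for every $r$.

Singular angular densities behave differently. One freely chosen parameter below $1/2$ removes the restriction altogether. For fixed values of the parameters that enter the location law, we find the sharp power of $p_i$ that replaces the linear bound, and the threshold at which no bound is left. These constructions use many coordinates. Our last theorem keeps $k$ and $\Sigma$ fixed, and shows that if $|I|\ge3$, then $\Sigma$ determines the support of $\vpi$ and nothing else.

The bound \eqref{eq:intro} rests on an inequality for products of powers of linear functions on the half-line. Nikolskii-type inequalities for such generalised polynomials were developed by Erd\'elyi \cite{Er}, and the problem for ordinary polynomials with the Laguerre weight was studied by Arestov, Deikalova and Horv\'ath \cite{ADH}. Those bounds are in terms of the degree. Here we need a bound that depends only on the number of distinct zeros, and we have not found one in the literature. From \cite{H} we use only the limit theorem quoted as Theorem~\ref{theo:H}.

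Section~2 sets up the model. Section~3 states the theorems, with examples. Section~4 deduces lower bounds for the number of non-elliptical parameters and for conditional excesses. Section~5 contains the proofs, which rely on four lemmas proved in the appendix.

\section{Preliminaries}
Inequalities between vectors are meant componentwise, and index sets used as subscripts select subvectors and submatrices. We write $\Delta_n$ for the set of probability vectors in $\R^n$ with positive entries, and $p(E):=\sum_{i\in E}p_i$. The variables $\xi,\xi_i,\xi_i'$ are independent unit exponentials.

The direction $\U$ has independent symmetric signs, independent of the vector of its squared components, which is Dirichlet with parameter $\val$. Its density on the unit sphere is proportional to $\prod_i|u_i|^{\beta_i}$, where
\[
 \beta_i:=2\alpha_i-1>-1.
\]
Let $\X=A^\top R\U$ in $\R^k$, $k\ge2$, with $A$ non-singular and $R>0$ independent of $\U$. Put $C:=(A^\top)^{-1}$ and $\Sigma:=A^\top A$. With $\p$ the solution of \eqref{eq:qp}, set
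\[
 I:=\{i:p_i>0\},\quad J:=\{1,\ldots,k\}\setminus I,\quad
 \mu:=(\p^\top\Sigma\p)^{-1/2},\quad\overline{\bm a}:=\mu^2\Sigma\p .
\]
Then $\overline{\bm a}$ minimises $\x^\top\Sigma^{-1}\x$ over $\x\ge\one$, and $\overline{\bm a}_I=\one$. Define
\[
 L:=\{\ell:\beta_\ell\ne0,\ (C\overline{\bm a})_\ell=0\},\qquad
 L_0:=\{\ell\in L:C_{\ell j}=0\text{ for all }j\in J\}.
\]
The rows $C_{\ell I}$, $\ell\in L_0$, are linearly independent and satisfy $C_{\ell I}\one=0$. Hence $|L_0|\le|I|-1$.

\medskip\noindent\textbf{Assumption A1.} $R$ is unbounded, and for some positive function $w$ we have $\pk{R>u+x/w(u)}/\pk{R>u}\to e^{-x}$ as $u\to\infty$, for all $x\in\R$.

\smallskip\noindent\textbf{Assumption A2.} The rows $C_{\ell J}$ with $\ell\in L\setminus L_0$ and $\beta_\ell<0$ are linearly independent.

\medskip
Assumption A2 is the rank condition of \cite{H}. It holds automatically if $\val\ge\one/2$ or $L=L_0$. By a \emph{model} we mean a vector $\X$ as above, in any dimension, satisfying A1 and A2.

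For a non-negative function $g$ on $(0,\infty)^n$ with finite positive integral, define $\bm\Pi(g)\in\R^n$ by
\[
 \Pi_i(g):=\frac{\int_{D_i}g(\z)\,d\z}{\int_{\z>\bm0}g(\z)\,d\z},\qquad
 D_i:=\{\z>\bm0:z_i<z_j\text{ for all }j\ne i\}.
\]
Note that $\bm\Pi(e^{-\q^\top\z})=\q$ for $\q\in\Delta_n$. The next result is \cite[Corollary~4.2]{H}, with the limit vector multiplied by $\mu^2$.

\begin{theo}[Hashorva]\label{theo:H}
For a model, put $\psi(\z):=\prod_{\ell\in L_0}|C_{\ell I}\z|^{\beta_\ell}$, $\z\in\R^I$. Conditionally on $\underline X>u$, the vector $\mu w(\mu u)(\X_I-u\one)$ converges in law, as $u\to\infty$, to a vector $\bm Z$ with density proportional to $\psi(\z)e^{-\p_I^\top\z}$ on $(0,\infty)^I$. The limit $\vpi$ exists, $\vpi_J=\bm0$, and
\[
 \vpi_I=\bm\Pi\bigl(\psi(\z)e^{-\p_I^\top\z}\bigr).
\]
\end{theo}

Thus $\pi_i>0$ for $i\in I$, and $\vpi$ does not depend on the law of $R$. All our constructions therefore work for every radius satisfying A1. We call $\beta_\ell$, $\ell\in L_0$, the \emph{active exponents}. The following notion lets us compare models of different dimensions.

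\begin{de}
Let $n\ge2$ and $\q,\vnu\in\Delta_n$. A model \emph{realises} $(\q,\vnu)$ if $I$ has a partition $E_1,\ldots,E_n$ such that $p(E_j)=q_j$ and $\pi(E_j)=\nu_j$ for all $j$.
\end{de}

\section{Main Results}
Let $t=3.5911\ldots$ be the unique positive solution of
\begin{equation}\label{eq:t}
 \log t=1+1/t,
\end{equation}
and put $\Lambda:=1+t$.

\begin{theo}\label{theo:main}
Let $r\ge1$ be an integer.

\noindent(i) If a model has at most $r$ active exponents and all of them are positive, then
\[
 \pi_i<\Lambda^rp_i,\qquad i\in I.
\]
This applies in particular if $\val\ge\one/2$ and at most $r$ parameters exceed $1/2$.

\noindent(ii) Let $n\ge2$ and $\q,\vnu\in\Delta_n$. There is a model realising $(\q,\vnu)$, with exactly $r$ parameters above $1/2$ and all others equal to $1/2$, if and only if
\[
 \vnu<\Lambda^r\q .
\]
The sets $E_2,\ldots,E_n$ can be taken to be singletons. Consequently the constant in (i) is optimal.
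\end{theo}

Part (i) comes from the following inequality.

\begin{prop}\label{prop:ineq}
Let $r\ge1$, $a_1,\ldots,a_r\in\R$ and $\beta_1,\ldots,\beta_r,\theta>0$. Then
\begin{equation}\label{eq:ineq}
 \theta\int_0^\infty\prod_{\ell=1}^r|1-a_\ell x|^{\beta_\ell}e^{-\theta x}\,dx>\Lambda^{-r}.
\end{equation}
\end{prop}

\begin{remark}[Origin of the constant]
By \eqref{eq:t}, the line $x\mapsto x-1$ is tangent to the convex function $e^{x/t}$ at $x=\Lambda$. Therefore
\begin{equation}\label{eq:tangent}
 |1+y|\le\max(e^y,e^{-y/t}),\qquad y\in\R.
\end{equation}
For $c>0$ and large $\beta$, the factor $|1-cx/\beta|^\beta$ imitates $e^{-cx}$ and raises an exponential rate $\theta$ to $\theta+c$. Beyond its zero, however, the factor grows again. By \eqref{eq:tangent} the mass there is negligible as long as $c<t\theta$. So each factor can multiply the rate by almost $\Lambda$, and Proposition~\ref{prop:ineq} says that no interaction between the factors does better. The constant in \eqref{eq:ineq} is optimal, since a larger one would improve Theorem~\ref{theo:main}(i). The number $t$ itself is classical: Szeg\H{o}'s curve $|ze^{1-z}|=1$ meets the negative axis at $-1/t$.
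\end{remark}

\begin{example}[One non-Gaussian source]
If $R^2$ is Gamma distributed with shape $\sum_i\alpha_i$ and rate $1/2$, then $R\U$ has independent components, and those with $\alpha_i=1/2$ are standard normal. Suppose that just one component is not normal and that its parameter exceeds $1/2$. An index with $p_i=0.2$ then has $\pi_i<0.919$, in every dimension and for every $A$. In contrast, $0.22\,\Lambda>1$, so there are such vectors with $p_i=0.22$ and $\pi_i=0.999$.
\end{example}

We turn to singular angular densities.

\begin{theo}\label{theo:sing}
(i) Let $n\ge2$. Every pair of distinct vectors $\q,\vnu\in\Delta_n$ is realised by a model with one parameter below $1/2$ and all others equal to $1/2$.

\noindent(ii) Fix non-zero numbers $\beta_1,\ldots,\beta_r>-1$ and put $b:=\sum_\ell\max(-\beta_\ell,0)$. For $x\in(0,1)$, let $\Phi(x)$ be the supremum of $\pi(E)$ over all models with active exponents $\beta_1,\ldots,\beta_r$ and all $E\subset I$ with $p(E)=x$. If $b<1$, there are positive constants $K_1,K_2$, depending only on the exponents, such that
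\[
 K_1x^{1-b}\le\Phi(x)\le K_2x^{1-b},\qquad0<x<1.
\]
If $b\ge1$, then $\Phi(x)=1$ for all $x\in(0,1)$.
\end{theo}

The sharpness statements above range over all dimensions; we do not determine the best constants for a given $k$. In the next theorem both $k$ and $\Sigma$ are given.

\begin{theo}\label{theo:shape}
Let $\Sigma$ be a positive definite $k\times k$ matrix, with weights $\p$ and active set $I$. Let $\mathcal A(\Sigma)$ be the set of the vectors $\vpi_I$ of all models with $A^\top A=\Sigma$.

\noindent(i) If $|I|\ge3$, then $\mathcal A(\Sigma)=\Delta_{|I|}$.

\noindent(ii) If $I=\{1,2\}$, then $\mathcal A(\Sigma)=\{\vnu\in\Delta_2:\nu_1/\nu_2=(p_1/p_2)^\gamma\text{ for some }\gamma>0\}$.
\end{theo}

\begin{example}[Orthogonal transformations]
Let $\Sigma$ be the identity, so that $A$ is orthogonal and $\p$ is uniform. For $k=2$ the limiting location is uniform for every $A$ and $\val$. For $k\ge3$ it can have any law with positive weights.
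\end{example}

Parameters below $1/2$ cannot in general be avoided in Theorem~\ref{theo:shape}(i). Indeed, $\val\ge\one/2$ forces $\pi_i<\Lambda^{|I|-1}p_i$, and the right-hand side may be arbitrarily small.

\section{Applications}
Theorem~\ref{theo:main} gives the exact number of non-elliptical parameters needed to produce a given change in the location law.

\begin{korr}\label{korr:number}
Consider models with $\val\ge\one/2$.

\noindent(i) For distinct $\q,\vnu\in\Delta_n$, the least number of parameters above $1/2$ in a model realising $(\q,\vnu)$ is
\[
 1+\left\lfloor\frac{\log\max_j(\nu_j/q_j)}{\log\Lambda}\right\rfloor .
\]
(ii) If at most $r$ parameters exceed $1/2$, where $r\ge1$, then $\max_E|\pi(E)-p(E)|<1-\Lambda^{-r}$. No smaller constant is valid in all dimensions.
\end{korr}

In the elliptical case the limiting active excess $\bm Z$ has survivor function $\exp(-\p_I^\top\x)$. Positive active exponents can lower this function only to a fixed power of itself.

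\begin{korr}\label{korr:excess}
Under the assumptions of Theorem~\ref{theo:main}(i), for all $\x\in[0,\infty)^I$,
\[
 \lim_{u\to\infty}\pk{\mu w(\mu u)(\X_I-u\one)>\x\mid\underline X>u}\ge\exp(-\Lambda^r\p_I^\top\x).
\]
No constant smaller than $\Lambda^r$ is valid for all such models.
\end{korr}

\section{Proofs}

\proofof{Proposition}{prop:ineq}
We use induction on $r$. For $r=0$ both sides of \eqref{eq:ineq} equal $1$, and only the non-strict inequality for $r-1$ will be used. By scaling, assume $\theta=1$. A factor with $a_\ell\le0$ is at least $1$, and dropping it gives the lower bound $\Lambda^{1-r}$. We may therefore assume that
\[
 a_1\ge\cdots\ge a_r=:a>0.
\]
Put $B:=\sum_\ell\beta_\ell$ and denote the integral by $Q$.

Suppose first that $a(B+2)\le t$. Keep only the range $0<x<1/a$ and substitute $x=y/(1+ay)$, which sends the farthest zero to infinity. We have
\[
 1-a_\ell x=\frac{1-(a_\ell-a)y}{1+ay},\qquad dx=\frac{dy}{(1+ay)^2},\qquad x<y.
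\]
Since $(1+ay)^{-B-2}>e^{-a(B+2)y}\ge e^{-ty}$, it follows that
\[
 Q>\int_0^\infty\prod_{\ell=1}^{r-1}|1-(a_\ell-a)y|^{\beta_\ell}e^{-\Lambda y}\,dy\ge\Lambda^{-1}\Lambda^{1-r},
\]
where the last step is the induction hypothesis with $\theta=\Lambda$.

Suppose next that $a(B+2)>t$. For $x>1/a$ we have $|1-a_\ell x|\ge ax-1$ for every $\ell$. Hence
\[
 Q\ge\int_{1/a}^\infty(ax-1)^Be^{-x}\,dx=e^{-1/a}a^B\,\Gamma(B+1)
 >e^{-(B+2)/t}\Bigl(\frac t{B+2}\Bigr)^B\Gamma(B+1).
\]
The function $x^Be^{-x}$ decreases on $[B,B+2]$ and is at least $(B+2)^Be^{-x}$ on $[B+2,\infty)$. Integrating over these two intervals gives $\Gamma(B+1)\ge3(B+2)^Be^{-B-2}$. By \eqref{eq:t},
\[
 Q>3t^Be^{-(B+2)(1+1/t)}=3/t^2.
\]
As $t<3.7$, we have $t^2<3(1+t)$, and so $Q>\Lambda^{-1}\ge\Lambda^{-r}$. \QED

\proofof{Theorem}{theo:main}
(i) Let $\bm e_i$ be the $i$th unit vector. If $\psi(\z)>0$, then $y\mapsto\psi(\z+y\bm e_i)/\psi(\z)$ is a product of the form in \eqref{eq:ineq}; if $|L_0|<r$, add factors with $a_\ell=0$. Therefore
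\begin{equation}\label{eq:line}
 \psi(\z)\le\Lambda^rp_i\int_0^\infty\psi(\z+y\bm e_i)e^{-p_iy}\,dy,\qquad\z\in\R^I,
\end{equation}
with strict inequality whenever $\psi(\z)>0$. Multiply by $e^{-\p_I^\top\z}$ and integrate over the face $z_i=0$ of the orthant. By Lemma~\ref{lem:face}(a), the left-hand side becomes the positive number $\int_{D_i}\psi(\z)e^{-\p_I^\top\z}d\z$. The right-hand side becomes $\Lambda^rp_i\int_{\z>\bm0}\psi(\z)e^{-\p_I^\top\z}d\z$. Thus $\pi_i<\Lambda^rp_i$.

(ii) Necessity follows by summing (i) over each $E_j$. Conversely, let $\vnu<\Lambda^r\q$. We first find $\q_0=\q,\q_1,\ldots,\q_r=\vnu$ in $\Delta_n$ such that
\begin{equation}\label{eq:chain}
 \q_\ell<\Lambda\q_{\ell-1},\qquad1\le\ell\le r.
\end{equation}
For $r=1$ there is nothing to do. For $r\ge2$, the vectors $\vnu/\Lambda<\Lambda^{r-1}\q$ have total mass below and above $1$, respectively. The open segment joining them therefore contains some $\q_{r-1}\in\Delta_n$. It satisfies $\vnu<\Lambda\q_{r-1}$ and $\q_{r-1}<\Lambda^{r-1}\q$, and we continue by induction.

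Choose a closed ball $\mathcal B\subset\Delta_n$ with centre $\vnu$ and radius $\eta>0$, all of whose points $\vv$ satisfy $\vv<\Lambda\q_{r-1}$. From now on let $\q_r=\vv$ vary over $\mathcal B$. For positive exponents still to be chosen, put
\[
 h_\ell(\z):=\Bigl|1+\frac{(\q_{\ell-1}-\q_\ell)^\top\z}{\beta_\ell}\Bigr|^{\beta_\ell}\quad(1\le\ell\le r),\qquad
 g_\ell(\z):=e^{-\q_\ell^\top\z}\prod_{j>\ell}h_j(\z)\quad(0\le\ell\le r).
\]
As $\beta_\ell\to\infty$, we have $h_\ell(\z)e^{-\q_{\ell-1}^\top\z}\to e^{-\q_\ell^\top\z}$, uniformly for bounded $\z$ and $\vv\in\mathcal B$. By \eqref{eq:tangent},
\[
 h_\ell(\z)e^{-\q_{\ell-1}^\top\z}\le e^{-\q_\ell^\top\z}+e^{-(\Lambda\q_{\ell-1}-\q_\ell)^\top\z/t}.
\]
This bound is free of $\beta_\ell$. By \eqref{eq:chain} it decays exponentially on the orthant, uniformly in $\vv\in\mathcal B$. For fixed $\beta_{\ell+1},\ldots,\beta_r$ the factors $h_j$, $j>\ell$, grow at most polynomially. Hence $g_{\ell-1}-g_\ell\to0$ in $L^1((0,\infty)^n)$ as $\beta_\ell\to\infty$, uniformly on $\mathcal B$.

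Now $\bm\Pi(g_r)=\vv$ and $\int g_r\ge1$. Choosing $\beta_r,\beta_{r-1},\ldots,\beta_1$ large, in this order, we obtain $|\bm\Pi(g_0)-\vv|\le\eta/2$ on $\mathcal B$. Apply Lemma~\ref{lem:aux} to $g_0$, with $c_\ell=(\q_{\ell-1}-\q_\ell)^\top/\beta_\ell$ and $s_\ell=-1$. For a large fixed $N$ it gives models of the required kind realising $(\q,\vnu_N(\vv))$, where $\vnu_N$ is continuous and $|\vnu_N(\vv)-\vv|\le\eta$ on $\mathcal B$. By Lemma~\ref{lem:brouwer}, $\vnu_N(\vv)=\vnu$ for some $\vv$.

Finally, take $n=2$, $q_2=\Lambda^{-r}$ and $\nu_2$ close to $1$. Since $E_2$ is a singleton, this gives ratios $\pi_i/p_i$ arbitrarily close to $\Lambda^r$. \QED

\proofof{Theorem}{theo:sing}
(i) Put $c:=(\q-\vnu)^\top$, and let $S$, $\rho$ and $\tau$ be as in Lemma~\ref{lem:face}(b). We have $\E e^S=\prod_iq_i/\nu_i<\infty$. So $e^y\rho(y)$ is positive, smooth and integrable on $(0,\infty)$, and its derivative is negative at some $s>0$. Equivalently, $\rho'(s)/\rho(s)<-1$.

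If $f$ is bounded, integrable and continuous at $s$, then $\frac{1+\beta}2\int|y-s|^\beta f(y)\,dy\to f(s)$ as $\beta\downarrow-1$. Applying this to $\rho$ and $\rho'$ gives $\beta_0\in(-1,0)$ with $\tau(\beta_0,s)<-1$. Now use Lemma~\ref{lem:aux}(b) with the single factor $|c\z-s|^\beta$. Since $\tau_N(\beta_0)\to\tau(\beta_0,s)$, we can fix $N$ with $\tau_N(\beta_0)<-1$. As $\tau_N$ is continuous and $\tau_N(0)=0$, there is $\beta\in(\beta_0,0)$ with $\tau_N(\beta)=-1$. The corresponding model realises $(\q,\q-c^\top)=(\q,\vnu)$.

(ii) Here $K$ denotes positive constants depending only on the exponents. For a function $\varphi\ge0$ on $\R$ put
\[
 H_-(\varphi):=\int_0^\infty\varphi(-y)e^{-(1-x)y}\,dy,\qquad
 H_+(\varphi):=\int_0^\infty\varphi(y)e^{-xy}\,dy.
\]

We start with the upper bound, for which we may assume $x\le1/2$. For each $\gamma\in[0,1)$,
\begin{equation}\label{eq:elem}
 \sup_{|a|+|d|=1}\int_0^\infty|ay+d|^{-\gamma}e^{-y/4}\,dy<\infty,
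 \qquad\sup_{|a|+|d|=1}\E\bigl|\log|a\xi+d|\bigr|<\infty.
\end{equation}
The first bound is clear if $a=0$ or $|a|\ge1/3$. Otherwise $|ay+d|\ge1/3$ for $y\le1/(3|a|)$, and the remaining range contributes $O(|a|^{-\gamma}e^{-1/(12|a|)})$. The second bound follows from the first and $|\log v|\le2v^{-1/2}+v$.

Let $\bm Y:=(\xi_i/p_i)_{i\in I}$, and let $M$ and $M'$ be its minima over $E$ and $I\setminus E$. With $\one_E$ the indicator vector of $E$, write $\bm Y=M\one_E+M'\one_{I\setminus E}+\bm Y'$. By lack of memory, $M$, $M'$ and $\bm Y'$ are independent, and $M,M'$ are exponential with rates $x,1-x$. Since $C_{\ell I}\one=0$,
\[
 \psi(\bm Y)=\varphi(M-M'),\qquad\varphi(y):=\prod_\ell|a_\ell y+d_\ell|^{\beta_\ell},\qquad
 a_\ell:=C_{\ell I}\one_E,\quad d_\ell:=C_{\ell I}\bm Y'.
\]
Almost surely no pair $(a_\ell,d_\ell)$ vanishes. The density of $M-M'$ is $x(1-x)e^{-xy}$ for $y>0$ and $x(1-x)e^{(1-x)y}$ for $y<0$. Theorem~\ref{theo:H} therefore gives
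\[
 \pi(E)=\frac{\E H_-(\varphi)}{\E H_-(\varphi)+\E H_+(\varphi)}.
\]
To bound $H_-$, divide each linear function by $|a_\ell|+|d_\ell|$. The factors with positive exponents then have product at most $Ke^{y/4}$. To the others apply H\"older's inequality and \eqref{eq:elem} with $\gamma=b$. To bound $H_+(\varphi)=x^{-1}\E\varphi(\xi/x)$, use Jensen's inequality $\E\varphi\ge\exp\E\log\varphi$ and \eqref{eq:elem}. We obtain
\[
 H_-(\varphi)\le K\prod_\ell(|a_\ell|+|d_\ell|)^{\beta_\ell},\qquad
 H_+(\varphi)\ge\frac1{Kx}\prod_\ell(|a_\ell|/x+|d_\ell|)^{\beta_\ell}.
\]
Each quotient $(|a_\ell|+|d_\ell|)/(|a_\ell|/x+|d_\ell|)$ lies in $[x,1]$. Hence $H_-(\varphi)\le Kx^{1-b}H_+(\varphi)$ almost surely, and $\pi(E)\le Kx^{1-b}$.

For the lower bounds apply Lemma~\ref{lem:aux} with $\q=(x,1-x)^\top$. If $\beta_\ell>0$, take $c_\ell=0$ and $s_\ell=1$. If $\beta_\ell<0$, take $c_\ell=(1,-1)$ and $s_\ell\in(-2,-1)$, these $s_\ell$ being distinct. The singular lines are parallel and distinct, so the integrability hypothesis holds. Letting $N\to\infty$ gives
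\[
 \Phi(x)\ge\frac{H_-(\varphi)}{H_-(\varphi)+H_+(\varphi)},\qquad
 \varphi(y):=\prod_{\beta_\ell<0}|y-s_\ell|^{\beta_\ell}.
\]
The range $2<y<3$ shows that $H_-(\varphi)\ge2^{-b}e^{-3}$. If $b<1$, then $H_+(\varphi)\le\Gamma(1-b)x^{b-1}$, and the lower bound follows. If $b\ge1$, let the points $s_\ell$ with $\beta_\ell<0$ tend to $-3/2$. Then $H_-(\varphi)\to\infty$ by Fatou's lemma, while $H_+(\varphi)\le1/x$. Hence $\Phi(x)=1$. \QED

\proofof{Theorem}{theo:shape}
If $I=\{1,2\}$, then $\psi$ is a multiple of $|z_1-z_2|^{\gamma-1}$ for some $\gamma>0$, and every $\gamma$ occurs by Lemma~\ref{lem:model}(b). Lemma~\ref{lem:face}(a) gives $\pi_1/\pi_2=p_2^{-\gamma}/p_1^{-\gamma}$, which proves (ii).

Now let $I=\{1,\ldots,m\}$, $m\ge3$, and put $d:=m-1$. We know that $\mathcal A(\Sigma)\subset\Delta_m$. Let $\vnu\in\Delta_m$. Each of $\p$ and $\vnu$ has at most one entry that is $1/2$ or more. After relabelling we may thus assume $p_1<1/2$ and $\nu_1<1/2$.

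The plan is to put the differences $\zeta_\ell:=z_\ell-z_m$, $1\le\ell\le d$, on widely separated scales. Their signs then decide the location of the minimum, and the probability of each sign can be adjusted separately.

\emph{Construction.} For $\vv\in\Delta_m$ with $v_1<1/2$, define $\gamma>0$ and $s_2,\ldots,s_d\in(-1,1)$ by
\begin{equation}\label{eq:param}
 \frac{p_1^\gamma}{p_1^\gamma+(1-p_1)^\gamma}=v_1,\qquad
 \frac{1-s_\ell}2=\frac{v_\ell}{v_\ell+\cdots+v_m}.
\end{equation}
These numbers depend continuously on $\vv$. For $\varepsilon\in(0,1)$ and $2\le\ell\le d$ put
\[
 \varepsilon_\ell:=\varepsilon^\ell,\qquad
 \delta_\ell:=\operatorname{sgn}(s_\ell)|s_\ell|^{1/\varepsilon_\ell},\qquad
 f_1:=\zeta_1,\qquad f_\ell:=\zeta_\ell-\delta_\ell\zeta_{\ell-1}.
\]
The $f_\ell$ are a basis of the linear forms on $\R^m$ vanishing at $\one$. Orthonormalise them in the order $f_d,\ldots,f_1$, for the inner product given by $\Sigma_{II}$. This yields orthonormal forms $y_1,\ldots,y_d$ with
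\begin{equation}\label{eq:gs}
 f_\ell=\sum_{j\ge\ell}a_{\ell j}y_j,\qquad a_{\ell\ell}>0.
\end{equation}
The forms and the coefficients are continuous in $\bm\delta=(\delta_2,\ldots,\delta_d)$. By Lemma~\ref{lem:model}(b) there is a model with shape matrix $\Sigma$ and
\[
 \psi=|y_1|^{\gamma-1}\prod_{\ell=2}^d|y_\ell|^{\varepsilon_\ell-1}.
\]
Denote its vector $\vpi_I$ by $\bm G_\varepsilon(\vv)$. We show that $\bm G_\varepsilon$ is continuous, and that $\bm G_\varepsilon(\vv_\varepsilon)\to\vv$ whenever $\varepsilon\to0$ and $\vv_\varepsilon\to\vv\in\Delta_m$ with $v_1<1/2$. Then $\bm G_\varepsilon$ tends to the identity uniformly on a small closed ball about $\vnu$, and Lemma~\ref{lem:brouwer} completes the proof.

\emph{Change of variables.} The function $H:=\p_I^\top\z-\min_iz_i$ is invariant under translation along $\one$, so it is a continuous function of $(y_1,\ldots,y_d)$ and $\bm\delta$. Since the forms $y_\ell$ have unit norm and vanish at $\one$,
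\[
 H\ge(\min_{i\in I}p_i)(\max_iz_i-\min_iz_i)\ge c_0\sum_\ell|y_\ell|,
\]
with $c_0>0$ depending only on $\Sigma$. Use $(y_1,\ldots,y_d,\min_iz_i)$ as coordinates on the orthant and integrate out the last one. Then substitute $y_\ell=\operatorname{sgn}(x_\ell)|x_\ell|^{1/\varepsilon_\ell}$ for $\ell\ge2$. Under the law of $\bm Z$, the vector $(y_1,x_2,\ldots,x_d)\in\R^d$ has density proportional to
\begin{equation}\label{eq:dom}
 |y_1|^{\gamma-1}e^{-H}\le|y_1|^{\gamma-1}\exp\Bigl(-c_0|y_1|-c_0\sum_{\ell\ge2}(|x_\ell|-1)\Bigr).
\end{equation}
Ties for the minimum form a null set. So for fixed $\varepsilon$, dominated convergence shows that $\bm G_\varepsilon$ is continuous.

Let $\varepsilon\to0$ and $\vv_\varepsilon\to\vv$; below, $\gamma$ and $s_\ell$ denote the limiting values. Then $\bm\delta\to\bm0$. Moreover $y_\ell\to0$ if $|x_\ell|<1$, and $|y_\ell|\to\infty$ if $|x_\ell|>1$. At $\bm\delta=\bm0$ and $y_2=\cdots=y_d=0$ we have $\zeta_1=a_{11}y_1$ and $\zeta_2=\cdots=\zeta_d=0$. There $H$ equals $p_1a_{11}y_1$ for $y_1>0$, and $(1-p_1)a_{11}|y_1|$ for $y_1<0$. By \eqref{eq:dom}, the law of $(y_1,x_2,\ldots,x_d)$ converges in total variation. In the limit the coordinates are independent, each $x_\ell$ is uniform on $(-1,1)$, and $y_1$ is negative with probability
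\[
 \frac{(1-p_1)^{-\gamma}}{(1-p_1)^{-\gamma}+p_1^{-\gamma}}=v_1.
\]

\emph{The location.} Fix a point with $y_1\ne0$, $0<|x_\ell|<1$ and $|x_\ell|\ne|s_\ell|$ for all $\ell\ge2$. Then $\zeta_1$ tends to a non-zero limit with the sign of $y_1$. For $\ell\ge2$, \eqref{eq:gs} reads
\[
 \zeta_\ell=\delta_\ell\zeta_{\ell-1}+a_{\ell\ell}y_\ell+\sum_{j>\ell}a_{\ell j}y_j.
\]
Suppose that $|\zeta_{\ell-1}|^{\varepsilon_\ell}\to1$, as is true for $\ell=2$. The absolute values of the three terms on the right, raised to the power $\varepsilon_\ell$, tend to $|s_\ell|$, $|x_\ell|$ and $0$. One of the first two terms therefore dominates the others, and
\[
 |\zeta_\ell|^{\varepsilon_\ell}\to\max(|s_\ell|,|x_\ell|)\in(0,1).
\]
It follows that $\zeta_\ell/\zeta_{\ell-1}\to0$ and $|\zeta_\ell|^{\varepsilon\varepsilon_\ell}\to1$, so the argument applies to each $\ell$ in turn. Eventually $\zeta_\ell$ has the sign of $x_\ell$ if $|x_\ell|>|s_\ell|$, and the sign of $s_\ell\zeta_{\ell-1}$ otherwise.

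Eventually also $|\zeta_1|>\cdots>|\zeta_d|>0$. The smallest coordinate of $\z$ is then the first $\ell$ with $\zeta_\ell<0$, or $m$ if there is none. In the limit, $\zeta_1<0$ has probability $v_1$. Given that $\zeta_1,\ldots,\zeta_{\ell-1}$ are positive, $\zeta_\ell<0$ has probability
\[
 \frac{1-|s_\ell|}2+\max(-s_\ell,0)=\frac{1-s_\ell}2.
\]
By \eqref{eq:param}, $\bm G_\varepsilon(\vv_\varepsilon)\to\vv$. \QED

\proofof{Corollary}{korr:number}
If no parameter exceeds $1/2$, then $\vpi=\p$. By Theorem~\ref{theo:main}(ii), the number in (i) is thus the least $r$ with $\max_j(\nu_j/q_j)<\Lambda^r$. For (ii), every non-empty $E\subset I$ satisfies $\pi(E)-p(E)<(1-\Lambda^{-r})\pi(E)$, and passing to $I\setminus E$ handles the opposite sign. Optimality follows from $n=2$, $q_2=\Lambda^{-r}$ and $\nu_2\uparrow1$. \QED

\proofof{Corollary}{korr:excess}
By Theorem~\ref{theo:H} the limit is $\mathcal T(\x)/\mathcal T(\bm0)$, where $\mathcal T(\x):=\int_{\z>\x}\psi(\z)e^{-\p_I^\top\z}d\z$. As $\psi$ is continuous with polynomial growth, $\mathcal T$ is continuously differentiable. Multiply \eqref{eq:line} by $e^{-\p_I^\top\z}$ and integrate over the face $z_i=x_i$ of $\{\z\ge\x\}$. This gives $-\partial_i\log\mathcal T(\x)\le\Lambda^rp_i$, and integration from $\bm0$ to $\x$ proves the bound. By Lemma~\ref{lem:face}(a), $-\partial_i\log\mathcal T(\bm0)=\pi_i$. A smaller constant would therefore contradict the optimality in Theorem~\ref{theo:main}. \QED

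\appendix
\section{Auxiliary results}
The first lemma builds a model with a prescribed function $\psi$.

\begin{lem}\label{lem:model}
Let $\beta_1,\ldots,\beta_r>-1$, and let $c_1,\ldots,c_r$ be linearly independent row vectors in $\R^m$ with $c_\ell\one=0$. In each case below there is a model with $\alpha_\ell=(1+\beta_\ell)/2$ for $\ell\le r$, all other parameters equal to $1/2$, $L=L_0=\{\ell\le r:\beta_\ell\ne0\}$ and $\psi(\z)=\prod_{\ell\le r}|c_\ell\z|^{\beta_\ell}$.

\noindent(a) The dimension is $m$ and the weight vector is any given $\p\in\Delta_m$.

\noindent(b) The shape matrix is any given $\Sigma$ with $|I|=m$ such that the $c_\ell$ are orthonormal for the inner product $(c,\tilde c)\mapsto c\,\Sigma_{II}\tilde c^{\,\top}$.
\end{lem}

\noindent\textsc{Proof.}
(a) Extend the $c_\ell$ to a basis $c_1,\ldots,c_{m-1}$ of the rows annihilating $\one$. Let $C$ have these rows followed by $\p^\top$, and put $A^\top=C^{-1}$. Then $C\one=\bm e_m$ and $\Sigma^{-1}\one=C^\top C\one=\p$. So $\Sigma\p=\one$, which is the optimality condition for \eqref{eq:qp}.

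(b) Extend the $c_\ell$ by zeros on $J$ and complete them to the rows of a matrix $C$ for which $C\Sigma C^\top$ is the identity. Then $A^\top=C^{-1}$ satisfies $A^\top A=\Sigma$.

In both cases, for $\ell\le r$ the $\ell$th row vanishes on $J$ and $(C\overline{\bm a})_\ell=c_\ell\one=0$. Hence $L=L_0$ is as stated, and A2 holds. \QED

\medskip
The second lemma shows, among other things, that a single factor moves the location law along a straight line.

\begin{lem}\label{lem:face}
Let $\q\in\Delta_n$.

\noindent(a) If $\phi\ge0$ is invariant under translation along $\one$, then $\int_{D_i}\phi(\z)e^{-\q^\top\z}d\z$ equals the integral of the same function over the face $z_i=0$ of the orthant.

\noindent(b) Let $c\ne0$ be a row with entries $c^{(i)}$ summing to zero, and let $\rho$ be the density of $S:=\sum_ic^{(i)}\xi_i/q_i$. Then $\rho$ is positive, continuous and smooth off the origin, and $\rho,\rho'$ are bounded and decay exponentially. For $s\in\R$ and $\beta>-1$,
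\[
 \bm\Pi\bigl(|c\z-s|^\beta e^{-\q^\top\z}\bigr)=\q+\tau(\beta,s)c^\top,\qquad
 \tau(\beta,s):=\frac{\int|y-s|^\beta\rho'(y)\,dy}{\int|y-s|^\beta\rho(y)\,dy}.
\]
The function $\tau$ is continuous in $\beta$, and $\tau(0,s)=0$.
\end{lem}

\noindent\textsc{Proof.}
(a) Write $\z\in D_i$ as $\z'+x\one$, with $z_i'=0$ and $x>0$, and integrate $e^{-x}$ over $x$.

(b) The row $c$ has entries of both signs. Hence $\rho$ is positive and continuous, and on each half-line it is a finite sum of polynomials times decaying exponentials. Let $\rho_i$ be the density of $S-c^{(i)}\xi_i/q_i$. Comparing characteristic functions gives $q_i\rho_i=q_i\rho+c^{(i)}\rho'$. By (a), the $i$th component of the left-hand side is $q_i\int|y-s|^\beta\rho_i(y)\,dy\big/\int|y-s|^\beta\rho(y)\,dy$, which yields the formula. The last claims follow from dominated convergence and $\int\rho'=0$. \QED

\medskip
A model only provides homogeneous linear forms. The next lemma supplies constant terms, by applying the law of large numbers to many extra coordinates of small weight.

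\begin{lem}\label{lem:aux}
Let $n\ge2$ and $\q\in\Delta_n$. For $1\le\ell\le r$ let $c_\ell$ be any row in $\R^n$ with $c_\ell\one=0$, let $s_\ell\ne0$, and let $\beta_\ell>-1$ be non-zero. Suppose that $e^{-\q^\top\z/2}\prod_{\beta_\ell<0}|c_\ell\z-s_\ell|^{\beta_\ell}$ is integrable on $(0,\infty)^n$, and put
\[
 g(\z):=e^{-\q^\top\z}\prod_{\ell=1}^r|c_\ell\z-s_\ell|^{\beta_\ell}.
\]
For every large $N$ there is a model of dimension $n+2rN$, with active exponents $\beta_1,\ldots,\beta_r$ and all other parameters equal to $1/2$, which realises a pair $(\q,\vnu_N)$ with $E_2,\ldots,E_n$ singletons. These models can be chosen so that $\vnu_N\to\bm\Pi(g)$ and the following hold.

\noindent(a) If all $\beta_\ell$ are positive, then $\vnu_N$ is continuous in $(c_1,\ldots,c_r)$, and the convergence is uniform on bounded sets of these rows.

\noindent(b) If $r=1$, then $\vnu_N=\q+\tau_N(\beta_1)c_1^\top$, where $\tau_N$ is continuous on $(-1,\infty)$ and $\tau_N(0)=0$.
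\end{lem}

\noindent\textsc{Proof.}
The variable $V_N:=N^{-1}\sum_{j\le N}(2\xi_j-\xi_j')$ tends to $1$ in $L^\gamma$ for every finite $\gamma\ge1$. Its density is log-concave, hence unimodal; let $m_N$ be a mode. If $\pk{|V_N-1|<\eta}>1/2$, then $|m_N-1|\le3\eta$, since otherwise an adjacent interval of length $2\eta$ would also have mass above $1/2$. Thus $m_N\to1$.

For large $N$ put $W_N:=V_N/m_N$. Its density is unimodal about $1$, and so is at most $1/|y-1|$ at $y$. For $\gamma\in(-1,0)$, $x\ne1$ and $d:=|x-1|/2$, this gives
\begin{equation}\label{eq:neg}
 \E|x-W_N|^\gamma\le d^\gamma+\frac1d\int_{-d}^d|y|^\gamma\,dy=K_\gamma|x-1|^\gamma.
\end{equation}
The same bound with a slightly smaller $\gamma$ gives uniform integrability, so $\E|x-W_N|^\gamma\to|x-1|^\gamma$. For $\gamma>0$ this convergence is locally uniform in $x$, and $\E|x-W_N|^\gamma\le K_\gamma(1+|x|)^\gamma$.

Give the coordinates $1,\ldots,n$ the weights $q_1-3r/N,q_2,\ldots,q_n$. For each $\ell$ add a group $G_\ell$ of $N$ coordinates of weight $N^{-2}$, and a group $G_\ell'$ of $N$ coordinates of weight $2N^{-2}$. For large $N$ this is a positive probability vector $\p$. Let $E_1$ consist of the index $1$ and all added indices, and let $E_j=\{j\}$ for $j\ge2$. Then $p(E_j)=q_j$. With $\z=(z_1,\ldots,z_n)^\top$, consider the forms
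\[
 c_\ell\z-s_\ell W^{(\ell)},\qquad
 W^{(\ell)}:=\frac2{m_NN^3}\Bigl(\sum_{i\in G_\ell}z_i-\sum_{i\in G_\ell'}z_i\Bigr).
\]
They vanish at $\one$, and they are linearly independent because $s_\ell\ne0$. Lemma~\ref{lem:model}(a) provides the model.

When the added coordinates are independent exponentials with rates $p_i$, the $W^{(\ell)}$ are independent copies of $W_N$. The added coordinates all exceed a level $y$ with probability $e^{-3ry/N}$. Conditioning on this event shifts each of them by $y$, which leaves the $W^{(\ell)}$ unchanged in law. Put $\phi_N(\z):=\prod_\ell\E|c_\ell\z-s_\ell W_N|^{\beta_\ell}$. Theorem~\ref{theo:H} now gives, for $2\le j\le n$,
\[
 \nu_{N,j}=\frac{\int_{D_j}\phi_N(\z)\exp\{-\q^\top\z+3r(z_1-z_j)/N\}\,d\z}
 {\int_{\z>\bm0}\phi_N(\z)\exp\{-\q^\top\z+3rz_1/N\}\,d\z}.
\]
Both integrands tend to $g$ almost everywhere. By \eqref{eq:neg} and the bound for positive exponents, for large $N$ they are dominated by a constant multiple of the function assumed integrable. Hence $\nu_{N,j}\to\Pi_j(g)$ for $j\ge2$, and therefore also for $j=1$.

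In case (a) the integrands are continuous in the rows, and both the domination and the pointwise convergence are uniform on bounded sets of rows. For (b), apply Lemma~\ref{lem:face}(b), with $s=0$, to the single form of the model. The sum of its coefficients over $E_j$ is the $j$th entry of $c_1$, which gives the claim. \QED

\medskip
The last lemma is a standard consequence of Brouwer's fixed-point theorem.

\begin{lem}\label{lem:brouwer}
Let $\mathcal B$ be a closed ball with centre $\vnu$ and radius $\eta$ in the hyperplane $\{\vv:\one^\top\vv=1\}$. If $\bm G$ maps $\mathcal B$ continuously into this hyperplane and $|\bm G(\vv)-\vv|\le\eta$ on $\mathcal B$, then $\vnu\in\bm G(\mathcal B)$.
\end{lem}

\noindent\textsc{Proof.}
The map $\vv\mapsto\vnu+\vv-\bm G(\vv)$ sends $\mathcal B$ continuously into itself. At a fixed point, $\bm G(\vv)=\vnu$. \QED

\end{document}
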